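# A minimax study of normal mixture clustering: Unknown mixing proportions and no separation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how closely a method based on $N$ unlabeled observations can approach the expected misclassification rate (EMCR) of the Bayes rule, uniformly over all mixtures of two $m$-variate normal distributions. All parameters are unknown and unrestricted. Under homoscedasticity the minimax excess EMCR, or regret, is of order $\min\{1,((m+\log N)/N)^{1/8}\}$. For $m=1$ it is asymptotic to $(2\pi)^{-1/2}\{3\log N/(2N)\}^{1/8}$. Under heteroscedasticity it is of order $N^{-1/14}$ for each fixed $m$. With three or more clusters it does not tend to zero.

We also study the mixture model (MM) method for univariate homoscedastic data, with the likelihood maximized over a compact box of parameters containing the truth. Its worst-case regret stays bounded away from zero. A preliminary likelihood ratio test of one cluster against two does not give the optimal rate, whatever its critical value. The optimal two-cluster rates are attained by splitting the data only when the estimated reduction in EMCR is large enough.

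*MSC:* 62H30; 62C20

*Keywords:* Bayes rule; Clustering; Minimax regret; Misclassification rate; Mixture model; Preliminary test

## 1. Introduction

The $K$-means algorithm (MacQueen, 1967) and the normal mixture model (MM) method are the standard ways of clustering quantitative data. Qiu and Tamhane (2007) compared them for two univariate normal clusters. Their "gold standard" was the expected misclassification rate (EMCR) of the Bayes rule with known parameters. They found that $K$-means generally misses this standard even with unlimited data, whereas the MM method reaches it in the limit. They added two qualifications. In small samples the MM method can be the worse of the two. Also, a user would normally test one cluster against two before clustering (their Remark 3).

This leaves open how near to the gold standard any method can be guaranteed to come with $N$ observations, and whether the MM method comes that near. Call the excess over the Bayes EMCR the *regret*. We obtain the following results.

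1. For two homoscedastic clusters in dimension $m$, the minimax regret is of order $\min\{1,((m+\log N)/N)^{1/8}\}$ (Theorem 1). For $m=1$ we find the exact constant (Theorem 2).
2. In the univariate homoscedastic case, the MM method on a compact box of parameters is not uniformly consistent. No preliminary likelihood ratio test makes it rate optimal. With the Bayesian information criterion (BIC), its worst-case regret exceeds every negative power of $N$ for large $N$ (Theorem 3).
3. For two heteroscedastic clusters in any fixed dimension, the minimax regret is of order $N^{-1/14}$ (Theorem 4).
4. For three or more clusters, no method is uniformly consistent (Proposition 2).

Earlier minimax results on normal clustering assume equal proportions and spherical clusters (Azizyan et al., 2013), separation bounded below (Cai et al., 2019), or separation tending to infinity (Chen and Zhang, 2021; Davis et al., 2021). Without separation, the known rates for general two-component mixtures concern parameter estimation. They are $N^{-1/8}$ with a common variance (Wu and Yang, 2020) and $N^{-1/12}$ with unequal variances (Hardt and Price, 2015; Manole and Ho, 2020). Nguyen et al. (2026) give multivariate and separation-dependent versions on compact parameter sets. These results do not determine the regret, because the Bayes rule is discontinuous where the components merge. Both of our rates are in fact slower than the corresponding estimation rates.

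Section 2 sets up the problem and Section 3 describes the methods. Section 4 shows how accurately a mixture density determines its clusters. Sections 5 and 6 treat the homoscedastic and heteroscedastic cases. Section 7 treats more than two clusters, and Section 8 concludes.

## 2. Problem formulation and notation

The observations $X_1,\ldots,X_N\in\mathbb R^m$, $N\ge2$, are independent with density $f=\eta_1f_1+\eta_2f_2$. Here $f_k$ is the $\mathrm N(\mu_k,\Sigma_k)$ density, $\Sigma_k$ is positive definite, $\eta_k\ge0$ and $\eta_1+\eta_2=1$. Let $\Theta_m$ be the set of all such parameters $\theta$, and $\Theta_m^{=}$ the subset with $\Sigma_1=\Sigma_2$. Primes and hats mark quantities belonging to $\theta'$ and $\hat\theta$.

The $L^1$ norm of a function is $\|\cdot\|$, the standard normal density is $\phi$, and $\chi^2(f,f')=\int(f-f')^2/f'$. Positive constants $c,C$ may change from line to line. Put

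$$\varepsilon=\eta_2-\eta_1,\quad w=\min(\eta_1,\eta_2),\quad \delta=\|f_2-f_1\|,\quad \zeta=\eta_1\eta_2(f_2-f_1),$$

$$g=\eta_2f_2-\eta_1f_1=\varepsilon f+2\zeta. \tag{2.1}$$

A *rule* is a map $R:\mathbb R^m\to\{-1,1\}$. Its probability of misclassifying a new observation, under the better naming of the clusters, is $\mathrm{EMCR}_\theta(R)=(1-|\int Rg|)/2$. This is minimized by the Bayes rule $R_\theta=\operatorname{sign}g$. The regret of $R$ is therefore

$$L_\theta(R)=\tfrac12\Big(\|g\|-\Big|\int Rg\Big|\Big).$$

A *method* produces a rule $\hat R$ from the data. The minimax regret is

$$\mathcal R_N(\Theta)=\inf_{\hat R}\sup_{\theta\in\Theta}E_\theta L_\theta(\hat R).$$

For a given method the expected regret is continuous in $\theta$. Excluding zero proportions or coincident components would therefore not change the supremum.

The regret of the one-cluster rule $R\equiv1$ is $G=(\|g\|-|\varepsilon|)/2$. We call it the *gain*, since it is the most that splitting can save. By (2.1),

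$$G\le\|\zeta\|=\eta_1\eta_2\delta\le w\delta. \tag{2.2}$$

If $\eta_1>\eta_2$, then $G=\int\{\eta_2(f_2-f_1)-|\varepsilon|f_1\}_+\le\chi^2(f_2,f_1)/(16|\varepsilon|)$, because $(a-b)_+\le a^2/(4b)$. Under homoscedasticity $\chi^2(f_2,f_1)\le C\delta^2$ when $\delta\le1$. Hence

$$G\,(\delta+|\varepsilon|)\le C\delta^2\qquad(\theta\in\Theta_m^=). \tag{2.3}$$

Let $S$ be either of the sets $\{R=1\}$, $\{R=-1\}$, and let $\pi_\theta(R)$ be the smaller of their probabilities under $f$. The definitions and (2.1) give

$$|L_\theta(R)-G|\le\int_S|g|,\qquad L_\theta(R)\ge|\varepsilon|\,\pi_\theta(R)-\|\zeta\|. \tag{2.4}$$

For two parameters put $D=\|f-f'\|$ and $d=\min(\|g-g'\|,\|g+g'\|)$. Then

$$|\mathrm{EMCR}_\theta(R)-\mathrm{EMCR}_{\theta'}(R)|\le d/2,\qquad |G-G'|\le d,\qquad L_\theta(R_{\theta'})\le d. \tag{2.5}$$

## 3. Three clustering methods

### 3.1. K-means algorithm

With $K=2$ this algorithm always splits the data. For $m=1$ and $\eta_1=1$ its limiting threshold is the mean, and its limiting regret is $1/2$ (Qiu and Tamhane, 2007, Section 4.2). This is the largest possible value, so no further worst-case analysis is needed.

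### 3.2. MM method

Fix $M>1$. Let $\Theta^M\subset\Theta_1^=$ be the box on which $|\mu_k|\le M$ and the common variance lies in $[1/M,M]$. Let $\hat\theta$ maximize the log-likelihood $\ell$ over $\Theta^M$. Let $\Lambda$ be twice the excess of $\ell(\hat\theta)$ over the maximum for a single normal distribution in the box.

The MM method with critical value $\lambda\ge0$ uses $R_{\hat\theta}$ if $\Lambda\ge\lambda$, and one cluster otherwise. The ordinary MM method has $\lambda=0$, and BIC has $\lambda=2\log N$.

### 3.3. Gain-tested method

Given an estimator $\hat\theta$ and a tolerance $\tau$, this method uses $R_{\hat\theta}$ if $\hat G\ge\tau$, and one cluster otherwise. We take $\hat\theta$ to minimize, to within $1/N$, the largest discrepancy between model and empirical probabilities over a class of sets.

We use the following standard facts (Devroye and Lugosi, 2001, Chapters 2–6). For a class of Vapnik–Chervonenkis (VC) dimension $V$, the discrepancy at the true parameter has mean at most $C\sqrt{V/N}$. It is at most $C\sqrt{(V+\log N)/N}$ with probability at least $1-1/N$.

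Under homoscedasticity we use half-spaces, for which $V=m+1$. Under heteroscedasticity we use the Yatracos class of all sets $\{f>f'\}$. These sets are defined by a bounded number of arithmetic operations and exponentials, so the class has finite VC dimension (Karpinski and Macintyre, 1997). In that case

$$\sup_{\theta\in\Theta_m}E_\theta\|\hat f-f\|\le C_mN^{-1/2}. \tag{3.1}$$

## 4. Recovering the clusters from the mixture density

Call $h$ a *combination* if it is a linear combination of at most four normal densities. Constants in this section may depend on $m$. We begin with a differential inequality that remains valid as the densities merge. It uses the Hilbert basis theorem, which Belkin and Sinha (2015) applied to moments of mixtures.

**Lemma 1.** *There are an integer $\nu\ge1$ and an absolute constant $C_0$ with the following property. Let $F(x)=\sum_{j=1}^4c_j\exp(a_jx+b_jx^2/2)$ on $\mathbb R$, and let $\rho(x)=\max_j(|a_j+b_jx|+|b_j|^{1/2})$. Then*

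$$|F^{(\nu)}(x)|\le C_0\sum_{l<\nu}\rho(x)^{\nu-l}|F^{(l)}(x)|. \tag{4.1}$$

*If $|a_j|\le B$, $|b_j|\le\beta\le1$ and $J=\max_{l<\nu}|F^{(l)}(0)|$, then*

$$\max_{l\le\nu}|F^{(l)}(x)|\le C_BJe^{C_B|x|+C_0\beta x^2},\qquad J\le C_B\int_{-1}^1|F|. \tag{4.2}$$

**Proof.** The $l$th derivative of $e^{ax+bx^2/2}$ is $P_l(a+bx,b)e^{ax+bx^2/2}$. The polynomial $P_l(u,b)$ is homogeneous of degree $l$ when $u$ has degree 1 and $b$ has degree 2.

The vectors $\mathbf P_l=(P_l(u_j,b_j))_{j\le4}$ lie in a Noetherian module over the ring of polynomials in the eight variables $u_j,b_j$. Hence $\mathbf P_\nu=\sum_{l<\nu}q_l\mathbf P_l$ for some $\nu$ and some polynomials $q_l$. Taking homogeneous parts, we may assume that $q_l$ is homogeneous of degree $\nu-l$. This gives (4.1).

Between $0$ and $x$ we have $\rho\le\omega:=1+B+\beta|x|$. On that interval the vector $y=(F^{(l)}/\omega^l)_{l<\nu}$ satisfies $|y'|\le C\omega|y|$. Gronwall's inequality gives the first part of (4.2), after enlarging $C_0$.

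If the second part failed, there would be a sequence with $J=1$ and $\int_{-1}^1|F|\to0$. By the first part, a subsequence would converge in $C^{\nu-1}[-1,1]$. Its limit would be zero and would have $J=1$, which is impossible. □

**Lemma 2.** *Let $h_n\ne0$ be combinations all of whose densities tend to $\phi$. Along a subsequence, $h_n/\|h_n\|$ is bounded in absolute value by $Ce^{-2|x|^2/5}$ and converges pointwise to $p\phi$, where $p$ is a nonzero polynomial of degree less than $\nu$.*

**Proof.** On each line through the origin, $F_n=h_n/\phi$ has the form in Lemma 1, with $a_j,b_j\to0$ uniformly in the direction. Its Taylor polynomial $p_n$ of degree $\nu-1$ at the origin is nonzero, since otherwise (4.2) would give $F_n=0$.

Rescale $h_n$ so that the coefficients of $p_n$ have unit norm, and pass to a subsequence with $p_n\to p\ne0$. By (4.2), $|F_n|\le Ce^{|x|^2/10}$ for large $n$. By (4.1), the $\nu$th derivative along each line tends to zero locally uniformly. Thus $F_n\to p$, and $\|h_n\|\to\|p\phi\|>0$ by dominated convergence. □

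**Corollary 1.** *If all the densities involved lie in a sufficiently small neighborhood of $\phi$, then*

$$|h(x)|\le C\|h\|e^{-2|x|^2/5},\qquad \chi^2(f,f')\le C\|f-f'\|^2.$$

**Proof.** A sequence violating the first bound would contradict Lemma 2. The second bound follows because $f'\ge ce^{-3|x|^2/5}$. □

Given a sequence of combinations, pass to a subsequence along which the $L^1$ distances between their densities converge. Put two densities in the same *class* if their distance tends to zero. Write $h_n=\sum_Ah_{n,A}$ for the decomposition by classes.

**Lemma 3.** *Along a further subsequence, $\|h_n\|\ge c\sum_A\|h_{n,A}\|$ for some $c>0$.*

**Proof.** We may assume that one class $A$ has the largest norm for all $n$, and that this norm is 1. By an affine change of variable, one of its densities is $\phi$. Apply Lemma 2 to each class $B$ in its own standardized coordinates. Up to $o(1)$ in $L^1$, $h_{n,B}$ is then an affine image of a fixed polynomial times $\phi$. The polynomial for $A$ is nonzero.

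Suppose that the parameters of $B$ leave every compact set. Along a subsequence, its mass either concentrates on slabs of vanishing width or leaves every bounded set. So $h_{n,B}\to0$ in measure on bounded sets.

The remaining classes converge to functions $p_B\phi_B$, with polynomials $p_B$ and distinct normal densities $\phi_B$. Their sum is nonzero, as one sees by comparing growth at infinity along a generic line. Fatou's lemma gives $\liminf\|h_n\|>0$. □

Let $m_\alpha(h)=\int\mathrm{He}_\alpha h$ denote the Hermite moments of $h$. In the rest of this section $r=6$ in general, and $r=4$ when only differences of two homoscedastic mixtures are considered.

The one-dimensional projections of such an $h$ have at most $r$ sign changes. For $r=6$ this follows from Kalai et al. (2010): a nonzero linear combination of $k$ univariate normal densities with distinct variances has at most $2k-2$ zeros. Equal variances are covered by perturbation.

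For $r=4$, write the projection as the convolution of a signed measure with the normal density of smaller variance. This measure consists either of four atoms, or of two atoms of one sign and a density of the other sign. It has at most four sign changes, and normal convolution does not increase their number (Karlin, 1968).

**Lemma 4.** *For combinations whose means and covariance matrices lie in a fixed compact set,*

$$|m_\alpha(h)|\le C_\alpha\|h\|\quad\text{for all }\alpha,\qquad \|h\|\le C\max_{|\alpha|\le r}|m_\alpha(h)|.$$

**Proof.** By Lemmas 2 and 3, every sequence with $\|h_n\|=1$ has a subsequence converging, under a Gaussian bound, to some $H=\sum p_B\phi_B\ne0$. This proves the first assertion.

Some projection of $H$ is nonzero. It is continuous and is an $L^1$ limit of functions with at most $r$ sign changes, so it has at most $r$ itself. A polynomial of degree at most $r$ with the same sign changes has a nonzero integral against it. Hence the moments of $H$ through order $r$ cannot all vanish, which proves the second assertion. □

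We can now prove the stability result on which the upper bounds rest. The powers of the separation in it occur in Hardt and Price (2015) and in Nguyen et al. (2026, Eq. (1.1)). We need a form that is uniform over unbounded parameter sets and vanishing proportions.

**Proposition 1.** *There are $c,C>0$ such that, if $w\delta>0$ and $D\le cw\delta^r$, then after a possible relabeling of $\theta'$,*

$$|\varepsilon-\varepsilon'|\le CD/\delta^r,\qquad \|\zeta-\zeta'\|\le CD/\delta^{r-1}. \tag{4.3}$$

**Proof.** It suffices to show that every sequence with $D/(w\delta^r)\to0$ has a subsequence on which (4.3) holds with a bounded constant. We pass to subsequences freely.

*Case 1: $\delta$ is bounded away from zero.* Then $f_1$ and $f_2$ lie in different classes for $h=f-f'$. Each of these classes contains a component of $\theta'$, since otherwise Lemma 3 would give $D\ge cw$. After relabeling, the same lemma gives $\sum_k\|\eta_kf_k-\eta_k'f_k'\|\le CD$. This implies (4.3).

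*Case 2: $\delta\to0$.* Standardize so that $f_1=\phi$. Define the *size* of $\mathrm N(\mu,\Sigma)$ to be $|\mu|+\|\Sigma-I\|_{\rm op}^{1/2}$. The size $\rho$ of $f_2$ tends to zero, and $\delta\le C\rho$.

Let $T_\omega$ replace each $\mathrm N(\mu,\Sigma)$ in a combination by $\mathrm N(\mu/\omega,\,I+(\Sigma-I)/\omega^2)$. This preserves homoscedasticity. The Hermite moments of $\mathrm N(\mu,\Sigma)$ have generating function $\exp\{\mu^\top t+t^\top(\Sigma-I)t/2\}$, so $m_\alpha(h)=\omega^{|\alpha|}m_\alpha(T_\omega h)$. If $\omega\le1$ and all sizes are at most $\omega/2$, Lemma 4 therefore gives

$$\|T_\omega h\|\le C\omega^{-r}\|h\|. \tag{4.4}$$

We first show that, for any sequence of single normal densities $f_0$,

$$\|f-f_0\|\ge cw\rho^r. \tag{4.5}$$

This is clear if the size $\rho_0$ of $f_0$ stays away from zero. Otherwise apply $T_\omega$ with $\omega=2\max(\rho,\rho_0)$. The three resulting densities are not all in one class, so one of them is alone in its class. Lemma 3 and (4.4) give (4.5).

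Next let $\rho_1'\le\rho_2'$ be the sizes of the components of $\theta'$, and suppose that $\rho_2'/\rho\to\infty$. Take $\omega=2\rho_2'$ if $\rho_2'\to0$, and $\omega=1$ if $\rho_2'$ stays away from zero. In both cases $\|T_\omega h\|\le CD/\omega^r\to0$.

After this dilation, $f_1$ and $f_2$ are in one class and $f_2'$ is outside it. By Lemma 3, that class must contain $f_1'$, and $\eta_2'\le CD/\omega^r$. Thus $\|T_\omega f-T_\omega f_1'\|\le CD/\omega^r$. But (4.5), applied to $T_\omega f$, bounds this norm below by $cw(\rho/\omega)^r$. This contradicts $D/(w\delta^r)\to0$.

Hence $\omega=2\max(\rho,\rho_2')$ is of order $\rho$. The pair dilated by this $\omega$ falls under Case 1, so

$$|\varepsilon-\varepsilon'|+\|T_\omega(\zeta-\zeta')\|\le CD/\rho^r.$$

Since $\zeta-\zeta'$ has integral zero, Lemmas 2 and 4 give

$$\|\zeta-\zeta'\|\le C\max_{1\le|\alpha|<\nu}|m_\alpha(\zeta-\zeta')|\le C\omega\|T_\omega(\zeta-\zeta')\|.$$

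As $\rho\ge c\delta$, this proves (4.3). □

**Corollary 2.** *For all $\theta,\theta'\in\Theta_m$ we have $d\,G^6\le CD$.*

**Proof.** We may assume that $G>0$. By (2.1), $d\le|\varepsilon-\varepsilon'|+D+2\|\zeta-\zeta'\|$, and by (2.2), $G^6\le w\delta^6$. Use Proposition 1 if $D\le cw\delta^6$, and $d\le2$ otherwise. □

## 5. Normal homoscedastic mixtures with two clusters

### 5.1. Minimax regret

In the univariate case write $X=\mu+\sigma(sY+Z)$, where the label $Y=\pm1$ has mean $\varepsilon$ and $Z$ is an independent standard normal variable. Then $\delta=4\Phi(|s|)-2$, and the Bayes threshold is $\mu-\sigma\operatorname{artanh}(\varepsilon)/s$. With $V=1+(1-\varepsilon^2)s^2$, the skewness and excess kurtosis are

$$\kappa_3=-2\varepsilon(1-\varepsilon^2)s^3V^{-3/2},\qquad \kappa_4=-2(1-\varepsilon^2)(1-3\varepsilon^2)s^4V^{-2}. \tag{5.1}$$

For nearly balanced mixtures, the skewness improves Proposition 1 by one power of $\delta$.

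**Lemma 5.** *There are $c,C,\delta_0>0$ such that the following holds for $\theta,\theta'\in\Theta_1^=$ with $w\delta>0$ and $D\le cw\delta^4$. If $\delta\le\delta_0$ and $|\varepsilon|\le1/2$, then after relabeling*

$$|s'/s-1|\le CD/\delta^4,\qquad |\varepsilon'-\varepsilon|\le CD(\delta+|\varepsilon|)/\delta^4. \tag{5.2}$$

*Without these two extra conditions we still have*

$$d\,G\le CD/\delta^2. \tag{5.3}$$

**Proof.** Suppose that $\delta\le\delta_0$ and $|\varepsilon|\le1/2$, and put $e=D/\delta^4$. Proposition 1 gives $\varepsilon'-\varepsilon=O(e)$ and $\|\zeta-\zeta'\|=O(e)\|\zeta\|$. Hence $\delta'/\delta$ and $|s'/s|$ are $1+O(e)$. The indefinite integral of $\zeta$ has the sign of $-s$, and its maximum modulus is $\|\zeta\|/2$. So $s$ and $s'$ have the same sign when $c$ is small.

Standardize so that $\mu=0$ and $\sigma=1$. For small $\delta_0$, all four components are near $\phi$, and Lemma 4 gives $\kappa_3-\kappa_3'=O(D)$. By (5.1), $\kappa_3=\varepsilon Q$ and $\kappa_3'=\varepsilon'Q'$, where $|Q|\asymp\delta^3$ and $Q'/Q=1+O(e)$. Solving for $\varepsilon'-\varepsilon$ completes the proof of (5.2).

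It follows that $d\le CD(\delta+|\varepsilon|)/\delta^4$. If $\delta>\delta_0$ or $|\varepsilon|>1/2$, this bound follows directly from Proposition 1. Now (2.3) gives (5.3). □

**Theorem 1.** *Let $t=\{(m+\log N)/N\}^{1/8}$. There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $N\ge2$,*

$$c\min(1,t)\le\mathcal R_N(\Theta_m^=)\le C\min(1,t).$$

*The gain-tested method with $\tau=At$, for a large absolute constant $A$, attains the upper bound.*

**Proof.** *Upper bound.* Each projection of $\hat f-f$ has at most four sign changes. Its $L^1$ norm is therefore at most eight times the half-space distance between the two mixtures. With probability at least $1-1/N$, all these norms are at most $Ct^4$.

Consider any pair $\theta,\theta'$ whose projections are this close, and suppose that $G\ge At$. The rule $R_\theta$ depends on a single projection, whose gain is also $G$. For large $A$, (2.2) and (5.3) show that $d\le Ct^4/G^3\le t$ for the projected pair. Projection cannot increase the gain, so $G'\ge G-t\ge At/2$. The same argument then applies to the projection defining $R_{\theta'}$. By (2.5),

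$$\mathrm{EMCR}_{\theta'}(R_\theta)\le\mathrm{EMCR}_\theta(R_\theta)+t/2,\qquad \mathrm{EMCR}_\theta(R_{\theta'})\le\mathrm{EMCR}_{\theta'}(R_{\theta'})+t/2.$$

Adding these gives $L_\theta(R_{\theta'})+L_{\theta'}(R_\theta)\le t$.

Thus the regret is at most $t$ when $\hat G\ge At$. When $\hat G<At$, the regret is $G$, which is then less than $(A+1)t$. The exceptional event contributes at most $1/N$.

*Lower bound.* We use the second moment method, as Verzelen and Arias-Castro (2017) did for detecting a mixture. Fix a method with worst-case regret $\mathcal R$. Let $\theta_0$ have $\eta_1=1$ and $f_1=\phi$, so that $L_{\theta_0}(R)=\pi_{\theta_0}(R)$. For a unit vector $v$ and $0<b\le1/2$, let $\theta_v$ be the balanced mixture of $\mathrm N(\pm bv,I-b^2vv^\top)$. Then

$$\frac{f_v(x)}{\phi(x)}=\sum_{k\ \rm even}\frac{b^k\,\mathrm{He}_k(1)\,\mathrm{He}_k(v^\top x)}{k!}, \tag{5.4}$$

and $g_v/\phi$ is the same sum over odd $k$. We have $\mathrm{He}_2(1)=0$ and $\mathrm{He}_4(1)=-2$, and Cramér's inequality gives $\mathrm{He}_k(1)^2\le Ck!$. Hence

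$$\int g_v^2/\phi\le Cb^2,\qquad \int f_uf_v/\phi\le1+Cb^8(u^\top v)^4.$$

The gain of $\theta_v$ is $G_b=\Phi(b/\sqrt{1-b^2})-1/2\ge b/3$. Let $E$ be the event $\{\pi_{\theta_0}(\hat R)>q\}$. Markov's inequality, (2.4) and the Cauchy–Schwarz inequality give

$$P_0(E)\le\mathcal R/q,\qquad \mathcal R\ge(G_b-Cb\sqrt q)\{1-P_v(E)\}. \tag{5.5}$$

Fix $q$ so small that $G_b-Cb\sqrt q\ge b/6$.

Let $u,v$ be independent and uniform on $\{\pm m^{-1/2}\}^m$, and let $\bar P$ be the average of the sample laws $P_v$. Then $\bar P(E)^2\le WP_0(E)$, where $W$ is the expectation of $\exp\{CNb^8(u^\top v)^2\}$.

Take $b^8=c_0\min\{1,\max(m,\log N)/N\}$ with $c_0$ small. If $m\ge\log N$, the sub-Gaussian bound for sums of random signs gives $W\le\sqrt2$. If $m<\log N$, then $W\le N^{1/16}$. In both cases $bW\le C$.

If $\mathcal R\le c_1b$ with $c_1<1/12$ small enough, it follows that $\bar P(E)\le1/2$. Then (5.5) gives $\mathcal R\ge b/12$, a contradiction. □

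### 5.2. The exact constant in the univariate case

The logarithm in Theorem 1 arises because the two kinds of mistake have very different costs. Splitting a single cluster costs a constant, whereas failing to split two close clusters costs little. The lower bound is thus a constrained risk inequality in the sense of Brown and Low (1996). The matching upper bound uses a one-sided kurtosis test at level roughly $N^{-1/8}$.

**Theorem 2.** *Let $s_N=\{3\log N/(2N)\}^{1/8}$. As $N\to\infty$,*

$$\mathcal R_N(\Theta_1^=)\sim s_N/\sqrt{2\pi}.$$

**Proof.** Note that $Ns_N^8/12=(\log N)/8$.

*Lower bound.* Use (5.5) with $m=1$, $v=1$ and $b=\xi s_N$, where $0<\xi<1$. We may assume that $\mathcal R\le s_N$. Put $u=f_v/\phi-1$. By (5.4), $\int u^2\phi\sim b^8/6$. By Corollary 1, $\int|u|^3\phi=O(b^{12})$.

Choose $p\in(1,2)$ with $p\xi^8<1$. For $u\ge-1$ we have $(1+u)^p\le1+pu+p(p-1)u^2/2+C|u|^3$. Hölder's inequality therefore gives

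$$P_v(E)\le\big\{P_0(E)\,N^{p\xi^8/8+o(1)}\big\}^{(p-1)/p}\to0.$$

Hence $\liminf\mathcal R/s_N\ge\xi\{(2\pi)^{-1/2}-C\sqrt q\}$. Let $q\to0$ and $\xi\to1$.

*Upper bound: first stage.* Fix a small $\gamma>0$, and let $\hat\theta$ be the minimum distance estimator. Outside an event of probability $1/N$ we have $\|\hat f-f\|\le Cs_N^4$. By Proposition 1, if either of $w\delta^4$ and $\hat w\hat\delta^4$ is at least $(s_N/\gamma)^4$, then the other is at least half as large.

If $\hat w\hat\delta^4\ge(s_N/\gamma)^4$, use the gain-tested method with $\tau=\gamma s_N$. Applying (5.3) in both directions gives $d\max(G,\hat G)\le C\gamma^2s_N^2$. By (2.5), the regret is at most $C\gamma s_N$.

Otherwise use the rule $\tilde R$ defined below. It need only be analyzed for true parameters satisfying

$$w\delta^4\le2(s_N/\gamma)^4. \tag{5.6}$$

*Upper bound: second stage.* Let $\bar x$, $\tilde\sigma$, $\tilde\kappa_3$ and $\tilde\kappa_4$ be the mean, standard deviation, skewness and excess kurtosis of the empirical distribution. The rule $\tilde R$ splits at $\bar x-\tilde\sigma\tilde\kappa_3/\tilde\kappa_4$ if both of the following hold, and uses one cluster otherwise:

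- $\tilde\kappa_4\le-2(1+\gamma)s_N^4$;
- the sample range is at most $\log N$ times the interquartile range.

Take any sequence of parameters satisfying (5.6), with $\mu=0$, $\sigma=1$ and $s\ge0$. We pass to subsequences freely.

Suppose first that $s\le2\log N$, and let $U$ be $X$ standardized to mean 0 and variance 1. By (5.6), $ws^k\to0$ for every $k\ge1$, so all moments of $U$ tend to those of $\phi$. Also $|U|\le6\log N$, except with a probability smaller than every power of $N$.

Put $H_j=N^{-1}\sum_i\mathrm{He}_j(U_i)$. For $j=1,\ldots,4$ these have means $0,0,\kappa_3,\kappa_4$. By truncation and Bernstein's inequality, they are within $Cs_N^4$ of their means with probability $1-O(1/N)$. The empirical cumulants of $U$ of orders 2, 3 and 4 are

$$1+H_2-H_1^2,\quad H_3-3H_1H_2+2H_1^3,\quad H_4-4H_1H_3-3H_2^2+12H_1^2H_2-6H_1^4.$$

On that event, therefore,

$$\tilde\kappa_j=H_j+o(s_N^4)=\kappa_j+O(s_N^4)\qquad(j=3,4). \tag{5.7}$$

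Since $\operatorname{Var}\mathrm{He}_4(U)\to24$, Bernstein's inequality also shows that, whenever $\kappa_4\ge-o(s_N^4)$,

$$P(\tilde R\text{ splits})\le N^{-(1+\gamma)^2/8+o(1)}+O(1/N)=o(s_N). \tag{5.8}$$

Now suppose that $s>2\log N$. Then $w\to0$, and the interquartile range is at most 2 except with exponentially small probability. Up to probability $O(1/N)$, the range condition can hold only if all observations come from the heavier component. Given that event the sample is normal, so (5.8) holds here too.

Three cases remain to be considered.

(i) *$w\to0$ or $s=o(s_N)$.* By (2.2) and (5.6), $G=o(s_N)$. By (5.1), $\kappa_4\ge-o(s_N^4)$. So (5.8) shows that the expected regret is $o(s_N)$.

In the other two cases $w$ is bounded away from zero and, by (5.6), $s/s_N\to\xi\in(0,\infty)$.

(ii) *$T=|\varepsilon|/s\to\infty$.* By (2.3), $G=o(s_N)$. By (5.1) and (5.7), with probability $1-O(1/N)$ any split is made at distance at least $cT$ from the origin. By (2.4), it adds at most $CT^{-2}\int x^2|g|\le CT^{-2}(|\varepsilon|+s)=o(s_N)$ to the regret.

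(iii) *$\varepsilon/s$ has a finite limit.* Then $\|g\|$ and $\sup|g|$ are $O(s_N)$, so every rule has regret $O(s_N)$. Since $H_j-\kappa_j=O_P(N^{-1/2})$, (5.7) gives

$$\tilde\kappa_3=-2\varepsilon s^3+o_P(s_N^4),\qquad \tilde\kappa_4=-2s^4+o_P(s_N^4).$$

The proposed split point is within $o_P(1)$ of the Bayes threshold, so splits contribute $o(s_N)$ to the expected regret. If $\xi^4>1+\gamma$, a split occurs with probability tending to one. Otherwise, by (2.2), not splitting costs at most

$$G\le\delta/4\le s/\sqrt{2\pi}\le\{(1+\gamma)^{1/4}+o(1)\}s_N/\sqrt{2\pi}.$$

Combining the two stages, $\limsup\mathcal R_N(\Theta_1^=)/s_N\le C\gamma+(1+\gamma)^{1/4}/\sqrt{2\pi}$. Let $\gamma\to0$. □

### 5.3. Regret of the MM method

In this subsection $\hat\theta$ is the maximum likelihood estimator over $\Theta^M$, and constants may depend on $M$. We first show that it estimates the density well. The argument is of the type used by Gassiat (2002).

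**Lemma 6.** *Let the true parameters $\theta_N\in\Theta^M$ have both components tending to $\phi$. For each $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$ and $M$, such that for large $N$, with probability at least $1-\alpha$,*

$$\|\hat f-f_{\theta_N}\|\le C_\alpha N^{-1/2},\qquad \ell(\hat\theta)-\ell(\theta_N)\le C_\alpha.$$

**Proof.** The log-densities are continuous on the compact set $\Theta^M$ and bounded in absolute value by $C(1+x^2)$. Wald's consistency argument gives $\hat f\to\phi$ in probability, and hence $\hat\sigma^2\to1$. So we need only consider $\theta$ with $\sigma^2$ in a small fixed neighborhood of 1.

Put $D=\|f_\theta-f_{\theta_N}\|$, $u=f_\theta/f_{\theta_N}-1$ and $I=[-1,1]$. Apply (4.2) to $(f_\theta-f_{\theta_N})/\phi$ with $\beta$ small. It shows that $J\asymp D$ and that

$$|u|+|du/dx|\le CDe^{x^2/16},\qquad \int_Iu^2f_{\theta_N}\ge cD^2.$$

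Let $\Delta_N$ be the empirical distribution function minus the true one. Integration by parts gives $|N^{-1}\sum_iu(X_i)|\le DV_N$, where $V_N=C\int e^{x^2/16}|\Delta_N|$. Since $E|\Delta_N(x)|\le CN^{-1/2}e^{-x^2/8}$, we have $EV_N\le CN^{-1/2}$. In the same way, the empirical mean of $u^21_I$ is within $CD^2\sup|\Delta_N|$ of its expectation.

As $u$ is bounded on $I$, we have $\log(1+u)\le u-cu^21_I$. With probability tending to one, simultaneously for all these $\theta$,

$$\ell(\theta)-\ell(\theta_N)\le N(DV_N-cD^2).$$

The left side is nonnegative at $\hat\theta$. Both assertions follow from Markov's inequality for $V_N$. □

**Theorem 3.** *There are $c,C>0$, depending only on $M$, with the following property. For every sequence of critical values $\lambda=\lambda_N\ge0$ and all large $N$, the univariate homoscedastic MM method of Section 3.2 satisfies*

$$\sup_{\theta\in\Theta^M}E_\theta L_\theta(\hat R)\ge c\max\left\{e^{-C\sqrt\lambda},\ \left(\frac{\log^2N}{N}\right)^{1/8}\right\}.$$

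**Proof.** Let $c_2$ be a small constant, to be chosen below.

*Case 1: $\lambda\le c_2\log^2N$.* Put $T=(1+\lambda)^{1/4}$ and $z=z_0T$, where $z_0$ is a large constant. We compare two mixtures, each with mean 0 and variance 1.

The first, $\theta_1$, has $s=(z/\sqrt N)^{1/4}$ and $\varepsilon=Ts$. Its skewness is asymptotic to $-2Tz/\sqrt N$. The second, $\theta_0$, has $\varepsilon=1/2$ and the same skewness. By (5.1), its value of $s$ is $s_0=N^{-1/6+o(1)}$. The first three moments of the two mixtures agree, and the fourth moments differ by $O(z/\sqrt N)$. Lemma 4 and Corollary 1 give

$$N\chi^2(f_{\theta_1},f_{\theta_0})\le Cz^2. \tag{5.9}$$

Let $E$ be the event that the method splits at a point of $[-3T,3T]$. We claim that $P_{\theta_1}(E)\ge1/2$ if $z_0$ is large.

By Lemma 6 and (5.2), with probability at least $0.9$ we have $|\hat s/s-1|\le C/z_0$ and $|\hat\varepsilon|\le(1+C/z_0)Ts$. On this event the fitted components tend to $\phi$, so the fitted threshold lies in $[-3T,3T]$.

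It remains to see that the test rejects. By Lemma 4, $N\|f_{\theta_1}-\phi\|^2\ge cT^2z^2=cz_0^2(1+\lambda)$. Markov's inequality for the square root of the likelihood ratio gives

$$P_{\theta_1}\{\ell(\theta_1)-\ell(\phi)\le x\}\le\exp\{x/2-N\|f_{\theta_1}-\phi\|^2/8\}.$$

The best single normal distribution improves on $\ell(\phi)$ by $O_P(1)$, because the sample mean and variance are within $O_P(N^{-1/2})$ of 0 and 1. Hence $\Lambda\ge\lambda$ with probability at least $0.9$ when $z_0$ is large. This proves the claim.

By (5.9) and the Cauchy–Schwarz inequality, $P_{\theta_0}(E)\ge e^{-Cz^2}/4$. Choose $c_2$ so that $\Phi(-4T)\ge N^{-1/10}$ for large $N$. On $E$, (2.4) gives

$$L_{\theta_0}(\hat R)\ge\tfrac12\Phi(-4T)-Cs_0\ge\tfrac14\Phi(-4T).$$

The expected regret at $\theta_0$ is therefore at least $ce^{-C_1\sqrt\lambda}$, where $C_1$ does not depend on $c_2$. After decreasing $c_2$, this also dominates $(\log^2N/N)^{1/8}$.

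*Case 2: $\lambda>c_2\log^2N$.* Let $\theta$ be balanced, with mean 0, variance 1 and $Ns^8=c_3\log^2N$. By (5.4), for small $c_3$,

$$P_\theta\{\ell(\theta)-\ell(\phi)>\lambda/4\}\le e^{-\lambda/4}\{1+\chi^2(f,\phi)\}^N\le e^{-\lambda/4+CNs^8}\to0.$$

Together with Lemma 6, this shows that $\Lambda<\lambda$ with probability tending to one. The expected regret is then at least $G/2\ge cs$. Finally, $e^{-C\sqrt\lambda}\le N^{-1/8}$ in this case once $C\ge1/(8\sqrt{c_2})$. □

**Remark 1.** For bounded $\lambda$, and in particular for the ordinary MM method, the worst-case regret does not tend to zero. For BIC it is at least $c\exp(-C\sqrt{\log N})$. For every sequence of critical values it exceeds the minimax regret by an unbounded factor.

**Remark 2.** The mixture $\theta_0$ in Case 1 does have two components, and its skewness reveals this. Yet splitting it gains almost nothing. The likelihood ratio test detects a second component, but it does not show that the component is worth separating.

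## 6. Normal heteroscedastic mixtures with two clusters

When the components are at a small distance $\rho$, changing the proportions by a multiple of $\rho$ moves the Bayes boundary from the center of the data to its tail. The lower bound below finds a balanced mixture at which this change alters the density only by $O(\rho^7)$. It is a point where the first five moments have a singular Jacobian. Nguyen et al. (2026, Theorem 4.4) study such rank conditions for parameter estimation.

**Theorem 4.** *For each $m\ge1$ there are $c_m,C_m>0$ such that*

$$c_mN^{-1/14}\le\mathcal R_N(\Theta_m)\le C_mN^{-1/14}.$$

*The gain-tested method with $\tau=N^{-1/14}$ attains the upper bound.*

**Proof.** *Upper bound.* Let $D=\|\hat f-f\|$. If $\max(G,\hat G)\ge\tau$, Corollary 2 gives $d\le CD/\tau^6$. By (2.5), the regret is at most $d$ when $\hat G\ge\tau$, and at most $\tau+d$ when $\hat G<\tau$. If both gains are below $\tau$, so is the regret. By (3.1), the expected regret is at most $\tau+CN^{-1/2}\tau^{-6}=O(N^{-1/14})$.

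*Lower bound.* Since $\mathcal R_N$ is nonincreasing in $N$, it suffices to consider large $N$. We construct the first coordinate, and take the others to be independent standard normal variables.

Let $Y=\pm1$ have mean $\varepsilon$. Given $Y$, let $X$ be normal with mean $\rho(\mu+sY)$ and variance $1+\rho^2(v+2\beta Y)$, where $\rho$ is small. The cumulant generating function of $X$ is $t^2/2+\psi(\rho t)$, where

$$\psi(t)=\mu t+vt^2/2+\log(\cosh y+\varepsilon\sinh y),\qquad y=st+\beta t^2.$$

Choose $\mu$ and $v$, as functions of $(s,\beta,\varepsilon)$, to cancel the terms in $t$ and $t^2$. The logarithm equals $\log\cosh y+\varepsilon\tanh y+O(\varepsilon^2)$. Up to $O(\varepsilon^2)$, the coefficients of $t^3,t^4,t^5$ in $\psi$ are therefore

$$a_3=s\beta-\frac{\varepsilon s^3}{3},\qquad a_4=\frac{\beta^2}{2}-\frac{s^4}{12}-\varepsilon s^2\beta,\qquad a_5=-\frac{s^3\beta}{3}+\varepsilon\Big(\frac{2s^5}{15}-s\beta^2\Big).$$

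At $s=1$, $\varepsilon=0$, their Jacobian with respect to $(s,\beta,\varepsilon)$ has determinant

$$\det\begin{pmatrix}\beta&1&-1/3\\-1/3&\beta&-\beta\\-\beta&-1/3&2/15-\beta^2\end{pmatrix}=\frac{1+18\beta^2-135\beta^4}{135}.$$

This vanishes at $\beta_0=\{(3+2\sqrt6)/45\}^{1/2}$, while the upper left $2\times2$ minor is $\beta_0^2+1/3\ne0$.

The implicit function theorem gives a smooth curve $(s(\varepsilon),\beta(\varepsilon))$ through $(1,\beta_0)$ along which $a_3$ and $a_4$ are constant. At $\varepsilon=0$ the third row of the Jacobian is a combination of the first two. Hence $a_5$ changes only by $O(\varepsilon^2)$ along the curve.

Let $\theta$ and $\theta'$ be the mixtures on this curve with $\varepsilon=0$ and $\varepsilon=A\rho$, where $A\ge1$ is a constant. Their first four moments agree. Their fifth moments differ by $O(A^2\rho^7)$, and their sixth moments by $O(A\rho^7)$. Lemma 4 and Corollary 1 give

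$$\chi^2(f,f')\le CA^4\rho^{14}. \tag{6.1}$$

We next show that no rule is good for both mixtures. For small $\rho$ we have $\|g\|=2G\asymp\rho$ and $\|\zeta'\|\le C\rho$, with constants independent of $A$. Corollary 1 gives $\int g^2/f'\le C\rho^2$. For any rule $R$, put $\pi=\pi_{\theta'}(R)$. By (2.4) and the Cauchy–Schwarz inequality,

$$L_\theta(R)\ge(c_1-C\sqrt\pi)\rho,\qquad L_{\theta'}(R)\ge(A\pi-C)\rho.$$

Choose $q$ with $C\sqrt q=c_1/2$, and then $A$ with $Aq-C\ge c_1/2$. Considering $\pi\le q$ and $\pi>q$ separately gives $L_\theta(R)+L_{\theta'}(R)\ge c_1\rho/2$.

Take $\rho=cN^{-1/14}$ with $c$ small. By (6.1), the two sample laws are within $1/2$ in total variation. For any method, the two expected regrets then add up to at least $c_1\rho/4$. □

## 7. More than two clusters

For $K$ clusters a rule takes $K$ values, and its EMCR is minimized over their permutations. Regret is defined as before.

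**Proposition 2.** *For $K\ge3$, the minimax regret over univariate normal mixtures with unit variances and unknown means and proportions is at least a positive constant, for every $N$.*

**Proof.** Let $\theta$ have clusters $\mathrm N(-1,1)$ and $\mathrm N(1,1)$ with proportions $1/2$ each. Obtain $\theta'$ by dividing the second cluster into two identical clusters with proportions $1/4$ each. All other proportions are zero. The data have the same law under $\theta$ and $\theta'$.

The Bayes region of the first cluster is $x<0$ under $\theta$, and $x<(\log2)/2$ under $\theta'$. The intervals $[-2,-1]$ and $[0.1,0.2]$ thus receive different labels under $\theta$ and the same label under $\theta'$.

On these intervals, under either parameter, the largest $\eta_kf_k$ exceeds each of the others by a fixed amount. A rule with small regret must therefore follow the Bayes labeling there, up to a permutation and a set of small measure. No rule can do this for both parameters, so $L_\theta(R)+L_{\theta'}(R)\ge c$ for all $R$. □

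By continuity, the conclusion also holds when the components are required to be distinct and the proportions positive.

## 8. Discussion and conclusions

With unknown proportions and no separation, the gold standard can be approached uniformly for two normal clusters, but not for more. To guarantee a small regret $e$, one needs of order $e^{-8}\{m+\log(1/e)\}$ observations under homoscedasticity. Under heteroscedasticity, in fixed dimension, one needs of order $e^{-14}$.

These results are compatible with the conclusion of Qiu and Tamhane (2007) that the MM method reaches the Bayes EMCR at a fixed mixture with distinct components. The unfavorable mixtures change with $N$ and have heavily overlapping components. Near them, Theorem 3 shows that an accurate density estimate can give a poor clustering rule, and that testing the number of components does not repair it. Testing the gain does.

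Theorem 3 concerns the global maximum of the univariate homoscedastic likelihood on a compact box. We have not treated the unrestricted maximum, or local maxima found by the EM algorithm. We also make no claim that the minimum distance estimators can be computed efficiently in high dimension. The dependence of the heteroscedastic rate on $m$ remains to be determined.

## References

Azizyan, M., Singh, A., Wasserman, L., 2013. Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. Advances in Neural Information Processing Systems 26, 2139–2147.

Belkin, M., Sinha, K., 2015. Polynomial learning of distribution families. SIAM J. Comput. 44, 889–911.

Brown, L.D., Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24, 2524–2535.

Cai, T.T., Ma, J., Zhang, L., 2019. CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. Ann. Statist. 47, 1234–1267.

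Chen, X., Zhang, A.Y., 2021. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Davis, D., Díaz, M., Wang, K., 2021. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Devroye, L., Lugosi, G., 2001. Combinatorial Methods in Density Estimation. Springer, New York.

Gassiat, E., 2002. Likelihood ratio inequalities with applications to various mixtures. Ann. Inst. H. Poincaré Probab. Statist. 38, 897–906.

Hardt, M., Price, E., 2015. Tight bounds for learning a mixture of two Gaussians. Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 753–760.

Kalai, A.T., Moitra, A., Valiant, G., 2010. Efficiently learning mixtures of two Gaussians. Proceedings of the 42nd ACM Symposium on Theory of Computing, pp. 553–562.

Karlin, S., 1968. Total Positivity, vol. 1. Stanford University Press, Stanford.

Karpinski, M., Macintyre, A., 1997. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. J. Comput. System Sci. 54, 169–176.

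MacQueen, J.B., 1967. Some methods for classification and analysis of multivariate observations. Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 281–297.

Manole, T., Ho, N., 2020. Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.

Nguyen, H., Le, D., Rinaldo, A., Ho, N., 2026. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Qiu, D., Tamhane, A.C., 2007. A comparative study of the K-means algorithm and the normal mixture model for clustering: Univariate case. J. Statist. Plann. Inference, doi:10.1016/j.jspi.2007.03.045.

Verzelen, N., Arias-Castro, E., 2017. Detection and feature selection in sparse mixture models. Ann. Statist. 45, 1920–1950.

Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. 48, 1981–2007.
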